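\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A short proof of the strong Gaussian approximation for U-statistics of order two in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong Gaussian approximation of Li, Cai and Hu for $\R^d$-valued U-statistics of order two based on $n$ i.i.d.\ observations. Suppose that the first-order projection has $L^q$ norm at most $B$ for some $q>2$, and that the degenerate part of the kernel has finite $L^2$ norm $\sigma_f$. We couple the sequential U-statistic process with Gaussian partial sums so that the maximal Euclidean error has $L^2$ norm at most
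$10qB(d/n)^{1/4-1/(2q)}+5\sigma_f\sqrt{(\log n)/n}$.
The original argument imports a coupling for independent sums that rests on a martingale embedding. We prove the required coupling directly. Exchanging one summand with an independent copy gives an exact identity with a bounded weight, a hyperbolic tangent, and the Gaussian Poincar\'e inequality controls the resulting error. The proof uses no stochastic calculus, truncation or series expansion.
\end{abstract}

\noindent\textbf{Keywords: exchangeable pairs, high-dimensional statistics, strong Gaussian approximation, U-statistics, Wasserstein distance}

\section{Introduction}\label{sec:intro}

A U-statistic of order two averages a symmetric kernel $h$ over all pairs of observations \citep{Hoeffding1948}. Many robust measures of dispersion and dependence have this form, with a kernel whose dimension $d$ grows with the sample size $n$. Change-point and self-normalized procedures use the whole path $\{T_k\}_{k=2}^n$ of centered and scaled statistics computed from the first $k$ observations. To analyze them, one wants Gaussian partial sums $\{W_k\}$ on the same probability space for which the largest Euclidean distance $\max_k|T_k-W_k|$ is small.

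For i.i.d.\ observations, \citet[Theorem~1]{LCH2026} obtained such a coupling with
\begin{equation}\label{eq:LCH}
\E\max_{2\le k\le n}|T_k-W_k|=O\Big(B\sqrt{\log n}\,(d/n)^{1/4-1/(2q)}\Big).
\end{equation}
Here $B$ bounds the $L^q$ norm of the first-order projection, $q>2$, and the degenerate part of the kernel is square integrable, its size being absorbed in the implied constant. The covariance matrix is unrestricted. Their proof treats the degenerate part by martingale inequalities and quotes a strong approximation for the linear part. Most of the difficulty lies in the quoted result.

That result is due to \citet[Theorem~2.2]{MiesSteland2023}. In comparison with the constructions descending from \citet{KMT1975}, it gives up the optimal rate in $n$ for a mild dependence on $d$. Following \citet{CsorgoRevesz1975}, Mies and Steland cut the sample into blocks and couple each block sum with a Gaussian vector. This requires a central limit theorem in the quadratic Wasserstein distance $\cW_2$. They obtain one by extending to unbounded vectors a theorem of \citet{EMZ2020}, which is proved by a continuous-time martingale embedding.

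There are other routes to a Wasserstein bound. For bounded summands, \citet{Zhai2018} combines Lindeberg's replacement scheme with density estimates and a variant of Talagrand's transportation inequality. For identity covariance, \citet{Bonis2020} follows the Ornstein--Uhlenbeck flow, as in \citet{OttoVillani2000} and \citet{LNP2015}, and estimates its velocity through a truncated exchangeable pair and a Hermite expansion. The work closest to ours is \citet{FSWW2026}. They treat arbitrary covariance under fourth moments by combining Bonis's expansion with the F\"ollmer process and Bessel's inequality, and they obtain the optimal order for bounded summands. \citet{Ruan2026} refines their bound using stochastic localization and again a truncated Hermite expansion.

Our contribution is a proof of \eqref{eq:LCH} that uses none of these limit theorems and is short enough to be given in full. Its inputs are Brenier's theorem, basic properties of $\cW_2$, and the inequalities of Poincar\'e, Doob and Khintchine. The central step is a direct proof that, for independent centered vectors $\xi_i\in\R^d$ with sum $S$ and any $q>2$,
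\[
\cW_2\big(S,\cN(0,\Cov S)\big)\le 2q\,d^{1/2-1/q}\Big(\sum_i\E|\xi_i|^q\Big)^{1/q}.
\]

The simplification comes from one change in the exchangeable pair argument. The Hermite series in the papers above expands a Gaussian likelihood ratio. This ratio is unbounded, so the increments are truncated and tensors of every order are estimated. We use instead the posterior mean of the sign that distinguishes a summand from its copy, which is a hyperbolic tangent. Since it is bounded, there is nothing to truncate, and all $q>2$ are handled at once. Since $\tanh'=1-\tanh^2$, a single differentiation and the Poincar\'e inequality replace the series.

The other ideas are borrowed. The differential inequality for $\cW_2$ goes back to \citet{OttoVillani2000}, and its combination with the exchangeable pairs of \citet{Stein1986} is due to \citet{Bonis2020}. The use of Bessel's inequality to avoid a loss in the dimension appears in \citet{FSWW2026}. The blocking is that of \citet{MiesSteland2023}, and the degenerate part is treated as a martingale, as in \citet{LCH2026}. The formula for the posterior mean of a sign in Gaussian noise is classical, and the same weight underlies the acceptance rule of \citet{Barker1965}. We are not aware of an earlier use of it to bound $\cW_2$ in the central limit theorem.

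Section~\ref{sec:main} states the results and Section~\ref{sec:conclude} discusses their scope. Complete proofs are in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. The distance $\cW_2(\mu,\nu)$ is the infimum of $\|Y-Y'\|_2$ over all pairs with $Y\sim\mu$ and $Y'\sim\nu$. A random vector may stand for its law in this notation.

Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^p$, and let $h:\R^p\times\R^p\to\R^d$ be a symmetric measurable kernel with mean $\theta=\E h(X_1,X_2)$. Its first-order projection and its degenerate part are
\[
g(x)=\E h(x,X_1)-\theta,\qquad f(x,y)=h(x,y)-g(x)-g(y)-\theta,
\]
so that $\E g(X_1)=0$ and $\E\{f(X_1,X_2)\mid X_1\}=0$. Put
\[
\Sigma=\Cov g(X_1),\qquad S_k=\sum_{i\le k}g(X_i),\qquad M_k=\sum_{i<j\le k}f(X_i,X_j).
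\]
For $2\le k\le n$, the sequential statistic and its Hoeffding decomposition are
\begin{equation}\label{eq:hoeffding}
T_k=\frac{1}{\sqrt n\,(k-1)}\sum_{i<j\le k}\{h(X_i,X_j)-\theta\}
=\frac{S_k}{\sqrt n}+\frac{M_k}{\sqrt n\,(k-1)}.
\end{equation}

\subsection{Sequential Gaussian approximation for partial sums}

We work under the assumptions of \citet{LCH2026}, with (A3) slightly weakened.
\begin{itemize}
\item[(A1)] $\|g(X_1)\|_q\le B$ for some $q>2$ and $B>0$.
\item[(A2)] $D_2=\max_{\ell\le d}\|f_\ell(X_1,X_2)\|_2$ is finite.
\item[(A3)] As $n\to\infty$ with $q$ fixed, $B\asymp\sqrt d$ and $d=o\big(n^{(q-2)/(3q-2)}\big)$.
\end{itemize}
Assumption (A2) enters only through $\sigma_f=\|f(X_1,X_2)\|_2\le D_2\sqrt d$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $d\ge1$, and assume (A1)--(A2). On an extension of the probability space there are independent $Z_1,\dots,Z_n\sim\cN(0,\Sigma)$ such that $W_k=n^{-1/2}\sum_{i\le k}Z_i$ satisfies
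\begin{equation}\label{eq:main}
\Big\|\max_{2\le k\le n}|T_k-W_k|\Big\|_2
\le 10\,qB\Big(\frac dn\Big)^{\frac14-\frac1{2q}}+5\,\sigma_f\sqrt{\frac{\log n}{n}}.
\end{equation}
In particular, with $K=\sigma_f/\big(B\sqrt{\min(d,n)}\big)$,
\begin{equation}\label{eq:main2}
\E\max_{2\le k\le n}|T_k-W_k|\le(13q+5K)\,B\sqrt{\log n}\,\Big(\frac dn\Big)^{\frac14-\frac1{2q}}.
\end{equation}
If (A3) holds and $D_2$ stays bounded, the right side of \eqref{eq:main} tends to zero.
\end{theorem}

\begin{remark}[Comparison with \citealp{LCH2026}]
Inequality \eqref{eq:main2} is \eqref{eq:LCH} with the constant written out. We have $K\le D_2/B$ when $d\le n$, and $K=O(D_2)$ for all $d$ when $B\asymp\sqrt d$.

Some dependence of the constant on the relative sizes of $f$ and $g$ is unavoidable. Let the $X_i$ be uniform signs and let $h(x,y)=xy\,v+B(x+y)e_1$, where $v\in\R^d$ and $e_1$ is a unit vector. Then (A1) holds and $\sigma_f=|v|$ is arbitrary, while \eqref{eq:hoeffding} gives $\E|T_2-W_2|\ge(\sigma_f-3B)/\sqrt n$ for every coupling.
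\end{remark}

\begin{example}[Bounded kernels]
Suppose that $|h|\le1$, as for the spatial Kendall's tau matrix. Then $\sigma_f\le1$, and (A1) holds with $B=2$ for every $q$. The bound \eqref{eq:main} therefore tends to zero whenever $d=o(n)$, whatever the law of the observations.
\end{example}

The second term of \eqref{eq:main} comes from the following estimate. It takes the place of the maximal inequality of \citet{LCH2026} and follows from Doob's inequality on dyadic ranges.

\begin{lemma}[Degenerate remainder]\label{lem:deg}
Under (A2), for $n\ge2$,
\[
\E\max_{2\le k\le n}\frac{|M_k|^2}{(k-1)^2}\le 8\sigma_f^2\lceil\log_2n\rceil\le25\,\sigma_f^2\log n.
\]
\end{lemma}

\subsection{Gaussian approximation for full sums}

The first term of \eqref{eq:main} comes from applying the next theorem to blocks of about $\sqrt{nd}$ observations. Here the summands need not have the same law.

\begin{theorem}\label{thm:clt}
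Let $\xi_1,\dots,\xi_m$ be independent centered random vectors in $\R^d$ such that $L=(\sum_i\E|\xi_i|^q)^{1/q}$ is finite for some $q>2$. Put $S=\sum_i\xi_i$ and $\Gamma=\Cov S$. Then
\[
\cW_2\big(S,\cN(0,\Gamma)\big)\le2q\,d^{1/2-1/q}L.
\]
\end{theorem}

To prove it, we rotate $S$ into a Gaussian vector. Let $N\sim\cN(0,I_d)$ be independent of the summands, and for $0\le t\le\pi/2$ put
\[
Y_t=S\cos t+\Gamma^{1/2}N\sin t,\qquad \dot Y_t=-S\sin t+\Gamma^{1/2}N\cos t.
\]
The velocity $\dot Y_t$ is not small. However, the law of $Y_t$ is moved only by the conditional mean of $\dot Y_t$ given $Y_t$, which would vanish if $S$ were Gaussian. The following bound on this conditional mean is the main step of the paper.

\begin{lemma}[Conditional velocity]\label{lem:key}
In the setting of Theorem~\ref{thm:clt}, suppose that $\Gamma$ is invertible. Then, for $0<t<\pi/2$,
\[
\big\|\E(\dot Y_t\mid Y_t)\big\|_2\le2L\,(d\cot^2t)^{1/2-1/q}.
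\]
\end{lemma}

The right side is integrable at $t=0$. Hence no initial smoothing is needed and no logarithm appears.

\section{Concluding remark}\label{sec:conclude}

The strong approximation of \citet{LCH2026} reduces to Lemma~\ref{lem:key} and classical inequalities. The covariance matrix enters the lemma only through the second moments of the whitened summands, and whitening fixes their sum. This explains why no condition on the eigenvalues of $\Sigma$ is required.

Our claim concerns the proof rather than the rate. The leading term of \eqref{eq:main} has no factor $\sqrt{\log n}$, but that gain can also be obtained by truncation and blocking from Corollary~2.1 of \citet{FSWW2026}. Nor is the exponent $1/4-1/(2q)$ optimal. Under fourth moments, Theorem~2.3 of the same paper gives the linear part an error of order $B(d/n)^{1/4}\log n$, by a dyadic construction based on $\cW_4$ bounds. It would be interesting to know whether the bounded weight used here shortens that argument as well. Dependent observations and kernels of higher order are not treated in this paper.

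\appendix
\section{Proofs}

Throughout, $\alpha=1/2-1/q\in(0,1/2)$. We use the following textbook facts.
\begin{itemize}
\item[(F1)] \emph{Optimal transport} \citep[Chapters~2 and~7]{Villani2003}. On laws in $\R^d$ with finite second moment, $\cW_2$ is a metric and the infimum defining it is attained. If $Y$ has a density, the infimum is attained by a pair $(Y,\Phi(Y))$ with $\Phi$ measurable \citep{Brenier1991}.
\item[(F2)] \emph{Gaussian Poincar\'e inequality} \citep[Theorem~3.20]{BLM2013}, summed over coordinates. If $N\sim\cN(0,I_d)$ and $F:\R^d\to\R^d$ has a bounded continuous Jacobian $\nabla F$, then $\E|F(N)-\E F(N)|^2\le\E|\nabla F(N)|^2$.
\item[(F3)] \emph{Doob's inequality.} For a martingale $(A_k)$ in $\R^d$ and $r\ge2$, we have $\|\max_{k\le m}|A_k|\|_r\le2\|A_m\|_r$.
\item[(F4)] \emph{Khintchine's inequality.} If the $\varepsilon_i$ are independent uniform signs, or independent standard normal variables, then $\|\sum_i\varepsilon_ix_i\|_q^2\le q\sum_i|x_i|^2$ for fixed $x_i\in\R^d$ and $q\ge2$. The vector form follows from the scalar one by Minkowski's inequality in $L^{q/2}$.
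\end{itemize}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $(\xi_i')$ be a copy of $(\xi_i)$, independent of $(\xi_i)$ and $N$. Define
\[
\Delta_i=\frac{\xi_i-\xi_i'}2,\qquad \eta_i=\Gamma^{-1/2}\Delta_i,\qquad u_i=\eta_i\cot t,\qquad \tau_i=\tanh\langle u_i,N+u_i\rangle.
\]
Then $\|\Delta_i\|_q\le\|\xi_i\|_q$ and
\begin{equation}\label{eq:white}
\sum_i\E\,\eta_i\eta_i^\top=\tfrac12I_d.
\end{equation}

\medskip\noindent\emph{Step 1: an exact identity.}
Write $Y_t=R_i+\Gamma^{1/2}(N+u_i)\sin t$, where $R_i=(S-\Delta_i)\cos t$. Let $\phi$ be the density of $N$, and let $\psi:\R^d\to\R$ be bounded and measurable. Integrating over $z=N+u_i$, and using $1-\tanh x=e^{-x}/\cosh x$ and $\phi(z-u)=\phi(z)e^{\langle u,z\rangle-|u|^2/2}$, we get
\[
\E\{(1-\tau_i)\Delta_i\,\psi(Y_t)\}
=\E\int\Delta_i\,\psi\big(R_i+\Gamma^{1/2}z\sin t\big)\,
\frac{e^{-|u_i|^2/2}}{\cosh\langle u_i,z\rangle}\,\phi(z)\,dz.
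\]
Exchanging $\xi_i$ and $\xi_i'$ preserves the joint law, fixes $R_i$, and changes the signs of $\Delta_i$ and $u_i$. It therefore changes the sign of the integrand, so the expectation is zero. Since $\E(\xi_i'\mid Y_t)=0$, it follows that
\[
\E(\xi_i\mid Y_t)=2\,\E(\Delta_i\mid Y_t)=2\,\E(\tau_i\Delta_i\mid Y_t).
\]
Thus $\E(\dot Y_t\mid Y_t)=\E(V\mid Y_t)$, where
\[
V=\Gamma^{1/2}N\cos t-2\sin t\sum_i\tau_i\Delta_i.
\]
In particular $\E V=0$, and by Jensen's inequality it suffices to bound $\|V\|_2$.

\medskip\noindent\emph{Step 2: the variance of $V$.}
Put $Q=\sum_i\E\,\tau_i^2|\Delta_i|^2$. We have $\E(V\mid N)=F(N)$, where
\[
F(z)=\Gamma^{1/2}z\cos t-2\sin t\sum_i\E\{\Delta_i\tanh\langle u_i,z+u_i\rangle\}.
\]
Given $N$, the vectors $\tau_i\Delta_i$ are independent, so
\[
\E|V-F(N)|^2\le4Q\sin^2t.
\]
Since $|\Delta_i||\eta_i|$ is integrable, we may differentiate $F$ under the expectation, and $\nabla F$ is bounded and continuous. By \eqref{eq:white}, $2\sum_i\E\Delta_i\eta_i^\top=\Gamma^{1/2}$. The constant in $\tanh'=1-\tanh^2$ therefore cancels the derivative of the first term of $F$, leaving
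\[
\nabla F(N)=2\cos t\sum_i\E(\tau_i^2\Delta_i\eta_i^\top\mid N).
\]
Real square-integrable variables $a_i$ satisfy Bessel's inequality $|\sum_i\E a_i\eta_i|^2\le\frac12\sum_i\E a_i^2$. (Take the inner product with a unit vector and use Cauchy--Schwarz and \eqref{eq:white}.) As the $\eta_i$ are independent of $N$, we may apply this to each row of $\nabla F(N)$ with $N$ fixed. Together with (F2) and $\E F(N)=0$, this gives
\[
\E|F(N)|^2\le\E|\nabla F(N)|^2\le2\cos^2t\sum_i\E\,\tau_i^4|\Delta_i|^2\le2Q\cos^2t.
\]
Hence $\E|V|^2=\E|V-F(N)|^2+\E|F(N)|^2\le4Q$.

\medskip\noindent\emph{Step 3: the size of $Q$.}
Since $\tanh^2x\le\min(1,x^2)$,
\[
\E(\tau_i^2\mid u_i)\le\min\big(1,|u_i|^2+|u_i|^4\big)\le2|u_i|^2,
\]
so $\sum_i\E\tau_i^2\le d\cot^2t$ by \eqref{eq:white}. H\"older's inequality and $|\tau_i|\le1$ now give
\[
Q\le\Big(\sum_i\E|\Delta_i|^q\Big)^{2/q}\Big(\sum_i\E|\tau_i|^{2q/(q-2)}\Big)^{1-2/q}\le L^2(d\cot^2t)^{2\alpha}.
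\]
Therefore $\|V\|_2\le2L(d\cot^2t)^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

The case $\Gamma=0$ is trivial. Otherwise every $\xi_i$ lies almost surely in the range of $\Gamma$. Restricting to that subspace does not increase $d$, so we may assume that $\Gamma$ is invertible.

Let $w(t)=\cW_2(Y_t,\cN(0,\Gamma))$. Then $w(\pi/2)=0$, and $w$ is Lipschitz because $|w(t)-w(s)|\le\|Y_t-Y_s\|_2$. Fix $t\in(0,\pi/2)$ at which $w$ is differentiable. As $Y_t$ has a density, (F1) gives a map $\Phi$ with $\Phi(Y_t)\sim\cN(0,\Gamma)$ and $\|Y_t-\Phi(Y_t)\|_2=w(t)$. The function $s\mapsto\|Y_s-\Phi(Y_t)\|_2^2-w(s)^2$ is nonnegative and vanishes at $s=t$, so its derivative there is zero:
\[
w(t)w'(t)=\E\langle Y_t-\Phi(Y_t),\dot Y_t\rangle=\E\big\langle Y_t-\Phi(Y_t),\E(\dot Y_t\mid Y_t)\big\rangle.
\]
If $w(t)>0$, Cauchy--Schwarz gives $|w'(t)|\le\|\E(\dot Y_t\mid Y_t)\|_2$. If $w(t)=0$, then $t$ minimizes $w$ and $w'(t)=0$. By Lemma~\ref{lem:key} and $\cot t\le1/t$,
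\[
w(0)\le2Ld^\alpha\int_0^{\pi/2}t^{-1+2/q}\,dt=q(\pi/2)^{2/q}Ld^\alpha\le2qLd^\alpha.
\]
Since $Y_0=S$, this is the assertion. \qed

\subsection{Proof of Lemma~\ref{lem:deg}}

By degeneracy, $(M_k)$ is a martingale and the terms $f(X_i,X_j)$, $i<j$, are orthogonal in $L^2$. Hence $\E|M_k|^2\le k^2\sigma_f^2/2$. For $2^\ell<k\le2^{\ell+1}$ we have $k-1\ge2^\ell$, so (F3) gives
\[
\E\max_{2^\ell<k\le\min(2^{\ell+1},n)}\frac{|M_k|^2}{(k-1)^2}\le4^{-\ell}\cdot4\cdot\frac{4^{\ell+1}\sigma_f^2}{2}=8\sigma_f^2.
\]
Sum over $0\le\ell<\lceil\log_2n\rceil$, and note that $\lceil\log_2n\rceil\le2\log_2n\le3\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $G_k=\sum_{i\le k}Z_i$. By \eqref{eq:hoeffding} and Lemma~\ref{lem:deg}, inequality \eqref{eq:main} follows once we construct the $Z_i$ so that
\begin{equation}\label{eq:linear}
\Big\|\max_{k\le n}|S_k-G_k|\Big\|_2\le10\,qB\sqrt n\,(d/n)^{\alpha/2}.
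\end{equation}
It is enough to specify a joint law, since the $Z_i$ can then be drawn from their conditional law given the observations.

\medskip\noindent\emph{Step 1: fluctuations over $m$ steps.}
Symmetrization, (F4) and Minkowski's inequality give
\[
\|S_m\|_q\le2\Big\|\sum_{i\le m}\varepsilon_ig(X_i)\Big\|_q\le2\sqrt q\,\Big\|\sum_{i\le m}|g(X_i)|^2\Big\|_{q/2}^{1/2}\le2B\sqrt{qm}.
\]
By (F4) again, $\|G_m\|_q\le\sqrt{qm\Tr\Sigma}\le B\sqrt{qm}$. Hence, by (F3),
\begin{equation}\label{eq:fluct}
\Big\|\max_{k\le m}|S_k|\Big\|_q+\Big\|\max_{k\le m}|G_k|\Big\|_q\le6B\sqrt{qm}.
\end{equation}
If $d>n$, the case $m=n$ proves \eqref{eq:linear} for any coupling. So assume $d\le n$ and take $m=\lceil\sqrt{nd}\,\rceil\le n$. Then $d/m\le\sqrt{d/n}$ and $m/n\le2\sqrt{d/n}$.

\medskip\noindent\emph{Step 2: coupling the blocks.}
By Theorem~\ref{thm:clt} and (F1), there is a coupling of $S_m$ and $G_m$ with
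\[
\|S_m-G_m\|_2\le2qBd^\alpha m^{1/q}.
\]
Given this pair, draw $(X_i)_{i\le m}$ from its conditional law given $S_m$, and $(Z_i)_{i\le m}$ from its conditional law given $G_m$. Use independent copies of this construction on the $J=\lfloor n/m\rfloor$ consecutive blocks of length $m$, and draw the remaining $X_i$ and $Z_i$ independently. Each of the two sequences is then i.i.d.\ with the required law. Moreover $(S_{jm}-G_{jm})_{j\le J}$ has independent centered increments, so (F3) gives
\[
\Big\|\max_{j\le J}|S_{jm}-G_{jm}|\Big\|_2\le2\sqrt{n/m}\cdot2qBd^\alpha m^{1/q}=4qB\sqrt n\,(d/m)^\alpha\le4qB\sqrt n\,(d/n)^{\alpha/2}.
\]

\medskip\noindent\emph{Step 3: inside the blocks.}
Let $k^-=m\lfloor k/m\rfloor$. For $k\le n$, it takes at most $J+1\le2n/m$ values. Bound the $q$th power of a maximum over these values by the sum of the $q$th powers. Then \eqref{eq:fluct} yields
\begin{align*}
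\Big\|\max_{k\le n}|S_k-S_{k^-}|\Big\|_q+\Big\|\max_{k\le n}|G_k-G_{k^-}|\Big\|_q
&\le(2n/m)^{1/q}\,6B\sqrt{qm}\\
&=6\cdot2^{1/q}\sqrt q\,B\sqrt n\,(m/n)^\alpha\\
&\le6\sqrt{2q}\,B\sqrt n\,(d/n)^{\alpha/2}.
\end{align*}
As $\sqrt{2q}\le q$, adding this to the bound of Step~2 proves \eqref{eq:linear}, and hence \eqref{eq:main}.

\medskip
Inequality \eqref{eq:main2} follows because $10\le13\sqrt{\log2}$ and
\[
\sigma_f/\sqrt n=KB\min(d/n,1)^{1/2}\le KB(d/n)^{\alpha/2}.
\]
Finally, under (A3) the first term of \eqref{eq:main} has order $(d^{3q-2}/n^{q-2})^{1/(4q)}\to0$. The second is at most $5D_2\sqrt{(d\log n)/n}$, which tends to zero since $D_2$ is bounded and $d=o(n^{1/3})$. \qed

\end{document}
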